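# What frozen biases cost: the exact width exponent of random ReLU networks in the uniform norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantitative universal approximation theorem stated by Chong (2020) asserts that $\mathcal O(\varepsilon^{-n})$ hidden units suffice to approximate a function of $n$ variables uniformly within $\varepsilon$, for any number $m$ of outputs, even if the non-bias weights of the first layer are random and frozen. We study the stronger requirement that the biases be random and frozen too, for the activation $\sigma(t)=\max(t,0)^k$. We show that the width needed for Lipschitz targets is $\varepsilon^{-n-\gamma+o(1)}$, where
$$\gamma=\max\Big\{0,\frac{n-2k-1}{n+2k+1}\Big\},$$
and that one draw of the hidden layer serves all targets and all $m$. We also find the exponent for every Hölder class of order at most $(n+2k+1)/2$. For ReLU this has three consequences. (i) If $n\le3$, a fully random hidden layer is as good as the best linear space, up to logarithms. (ii) If $n\ge4$, it loses the power $\varepsilon^{-(n-3)/(n+3)}$, a loss that does not occur in $L^2$. (iii) For fixed $m$, training the biases removes this loss in every dimension.

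## 1 Introduction and Overview

A neural network with $n$ inputs, $m$ outputs and one hidden layer of $N$ units computes a map
$$\rho(x)=c_0+\sum_{j=1}^Nc_j\,\sigma(w_j\cdot x+b_j),\qquad c_j\in\mathbb R^m .$$
Here $\sigma$ is the *activation function*, the $w_j\in\mathbb R^n$ are the *non-bias weights* of the first layer, and the $b_j\in\mathbb R$ are its *biases*. Following work of Cybenko (1989) and others, Leshno et al. (1993) showed that for continuous $\sigma$, these networks have the uniform approximation property (UAP) on compact sets exactly when $\sigma$ is not a polynomial. For smooth non-polynomial $\sigma$, Mhaskar (1996) showed that $\mathcal O(\varepsilon^{-n})$ units approximate Lipschitz functions within $\varepsilon$.

Chong (2020) states three refinements for arbitrary continuous non-polynomial $\sigma$. Polynomial maps of degree $d$ need only $\binom{n+d}{d}$ units, whatever the accuracy (his Theorem 3.1). Hence $\mathcal O(\varepsilon^{-n})$ units suffice independently of $m$ (his Theorem 3.2, where the count uses a Lipschitz modulus of continuity). The same holds if the $w_j$ are random and frozen (his Theorem 3.3). He closes by asking what happens when the biases are restricted.

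For the rectified linear unit (ReLU), the first of these statements fails. Three units give at most four linear pieces on $[0,1]$, so they stay at distance at least $1/128$ from $x^2$. The other two statements are deduced from the first, so for ReLU they need a different argument.

We give such an argument for ReLU and its powers, at the price of logarithmic factors, and we determine the cost of freezing the biases. For $\sigma(t)=\max(t,0)^k$ and $n\le 2k+1$, the exponent $n$ is attained independently of $m$ with the *entire* hidden layer drawn at random, before the target is known. For $n>2k+1$, the exact exponent is $n+\frac{n-2k-1}{n+2k+1}$. If only the non-bias weights are frozen and $m$ is fixed, the exponent is $n$ in every dimension.

**Outline:** Section 2 fixes notation and lists the results we quote. Section 3 states our theorems, and Section 4 compares them with earlier work. Section 5 proves them, with four lemmas deferred to the appendix. Section 6 ends with open questions.

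## 2 Preliminaries

### 2.1 Notation and Definitions

Fix integers $n\ge2$ and $k\ge1$, and put
$$\sigma(t)=\max(t,0)^k,\qquad q=2k+1,\qquad s_*=\frac{n+q}{2},\qquad \gamma=\frac{\max(n-q,0)}{n+q}.$$
Let $B_r\subseteq\mathbb R^n$ be the closed ball of radius $r$ about the origin, and let $X=B_1$. Let $\mathcal P_{\le k}$ be the space of polynomials of degree at most $k$. For functions on $X$, we write $u\equiv v$ if $u-v\in\mathcal P_{\le k}$. *Area* means $(n-1)$-dimensional measure, and a *dyadic* number is an integer power of $2$.

For $z=(w,b)\in\mathbb R^{n+1}$, let $\ell_z(x)=w\cdot x+b$. Given $z_1,\dots,z_N$, define
$$V_N=\operatorname{span}\{1,\sigma\circ\ell_{z_1},\dots,\sigma\circ\ell_{z_N}\}\subseteq\mathcal C(X).$$
Distances in $\mathcal C(X)$ are taken in the uniform norm. For vector-valued functions we take the maximum over coordinates.

Write $s>0$ as $s=j+\alpha$, with $j$ an integer and $0<\alpha\le1$. The *Hölder ball* $\mathcal H^s$ consists of the restrictions to $X$ of functions on $\mathbb R^n$ whose derivatives of order at most $j$ are bounded by $1$, and whose derivatives of order $j$ are $\alpha$-Hölder with constant $1$. Thus $s=1$ is the Lipschitz case.

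Throughout, $N$ is sufficiently large and $L=\log N$. Constants $C,c>0$, and those implicit in $\lesssim$, may depend on $n,k,s$, the sampling distribution and other fixed choices. They never depend on $N$, $m$ or the target.

### 2.2 Arguments involving random samples

**Theorem 2.1** (Bernstein's inequality; see Pinelis, 1994). *Let $Y_1,\dots,Y_N$ be i.i.d. in a separable Hilbert space, with $\|Y_j\|\le B$ and $\mathbb E\|Y_j\|^2\le v^2$. For $t\ge1$, with probability at least $1-2e^{-t}$,*
$$\Big\|\frac1N\sum_j(Y_j-\mathbb EY_j)\Big\|\le Ct\Big(\frac v{\sqrt N}+\frac BN\Big).$$

Suppose we have $N^{\mathcal O(1)}$ such averages, and divide the norm of each by its own $v/\sqrt N+B/N$. The largest ratio is then $\mathcal O(L)$, both in expectation and with probability at least $1-N^{-3}$. By passing to a net, we also use this to bound uniform norms of $N^{\mathcal O(1)}$-Lipschitz functions.

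A *partial labelling* of a finite set is a pair $(P,Z)$ of disjoint subsets. A family of partial labellings *shatters* a set $I$ if for every $I'\subseteq I$, some member satisfies $I'\subseteq P$ and $I\setminus I'\subseteq Z$.

**Theorem 2.2** (Alon et al., 2021, Theorem 12). *Suppose a family of partial labellings of a $2N$-element set shatters no set of more than $D\ge1$ elements. Then there is a collection of at most $\exp(CDL^2)$ subsets such that, for each $(P,Z)$ in the family, one of these subsets contains $P$ and is disjoint from $Z$.*

### 2.3 Background on approximation theory

We use three classical facts. First, by the Hahn–Banach theorem, $\operatorname{dist}(u,V_N)$ is the supremum of $\int u\,d\mu$ over the signed measures $\mu$ on $X$ that annihilate $V_N$ and have total variation $\|\mu\|\le1$.

Second, the Littlewood–Paley decomposition, multiplied by a cutoff, gives the following. For $f\in\mathcal H^s$ and $K\ge1$, there are functions $u_M\in C_c^\infty(B_2)$, indexed by dyadic $M\in[1,K]$, such that
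$$\Big\|f-\sum_MM^{-s}u_M\Big\|_{\infty,X}\lesssim K^{-s},\qquad |\partial^\alpha u_M|\le C_\alpha M^{|\alpha|}. \tag{1}$$

Third, every subspace $V\subseteq\mathcal C(X)$ of dimension at most $N+1$ satisfies
$$\sup_{f\in\mathcal H^s}\operatorname{dist}(f,V)\gtrsim N^{-s/n}. \tag{2}$$
Indeed, take a non-zero measure annihilating $V$ on $N+2$ points that are $cN^{-1/n}$-separated, and let $f$ be a sum of bumps matching its signs.

## 3 Main Results

In the first two theorems, $z_1,\dots,z_N$ are independent with a common distribution $\nu$ on $\mathbb R^{n+1}$. Every non-degenerate Gaussian satisfies the hypotheses of both.

**Theorem 3.1.** *Suppose $\nu$ has a continuous positive density, and let $0<s\le s_*$. With probability at least $1-N^{-2}$, the following holds. For every $m$ and every $f:X\to\mathbb R^m$ with coordinate functions in $\mathcal H^s$, there are $c_0,\dots,c_N\in\mathbb R^m$ such that*
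$$\Big\|f-c_0-\sum_{j=1}^Nc_j\,\sigma\circ\ell_{z_j}\Big\|_{\infty,X}\le N^{-s/(n+\gamma)}(\log N)^C .$$

If $n\le2k+1$, then $\gamma=0$ and the exponent is optimal by (2). The next theorem shows that it is optimal in the remaining dimensions, with no restriction on the output weights.

**Theorem 3.2.** *Let $n>2k+1$ and $s,\eta>0$. Suppose $z_1/|z_1|$ has a bounded density on the unit sphere. Then there are explicit non-random functions $f_N\in\mathcal H^s$ such that, with probability tending to $1$,*
$$\operatorname{dist}(f_N,V_N)\ge N^{-s/(n+\gamma)-\eta}.$$

**Theorem 3.3.** *Let $w_1,\dots,w_N$ be i.i.d. with a continuous positive density on $\mathbb R^n$. Let $0<s\le s_*$ and $f\in\mathcal H^s$. With probability at least $1-N^{-2}$, there are biases $b_1,\dots,b_N$ for which*
$$\operatorname{dist}(f,V_N)\le N^{-s/n}(\log N)^C .$$

## 4 Discussion

Theorem 3.1 gives a bound for all continuous functions in terms of the modulus of continuity $\omega_f$.

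**Corollary 4.1.** *Let $z_1,z_2,\dots$ be i.i.d. as in Theorem 3.1. With probability $1$, for all sufficiently large $N$ and all $f\in\mathcal C(X)$ simultaneously,*
$$\operatorname{dist}(f,V_N)\le C\,\omega_f\big(N^{-1/(n+\gamma)}(\log N)^C\big).$$

*Proof.* The function $x\mapsto\min_{y\in X}\{f(y)+t^{-1}\omega_f(t)|x-y|\}$ is $t^{-1}\omega_f(t)$-Lipschitz and lies within $\omega_f(t)$ of $f$. Since $V_N$ contains the constants, the claim follows from Theorem 3.1 with $s=1$ and the Borel–Cantelli lemma. ∎

For ReLU and Lipschitz targets, the width exponents in dimensions $2,3,4,5,6$ are $2,\,3,\,\frac{29}7,\,\frac{21}4,\,\frac{19}3$. As $n$ grows, freezing the biases costs almost as much as one more input variable. Theorem 3.3 extends to $m$ outputs by using $m$ separate groups of units.

Theorems 3.1 and 3.3 also hold for any continuous activation that equals $a\max(t-t_0,0)^k+P(t)$ near some point $t_0$, where $a\ne0$ and $\deg P\le k$. Examples are the leaky ReLU and the hard tanh. Indeed, after an affine change of the variable $t$, the units in the parameter set $\Theta$ of Section 5 are multiples of ours modulo $\mathcal P_{\le k}$. On one side of $t_0$ the activation has degree exactly $k$, and generic units whose inputs stay on that side span $\mathcal P_{\le k}$. The proofs use no other units.

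When all weights are trained, the uniform rate $N^{-s/n}$ for $s<s_*$ is due to Yang & Zhou (2025), building on Siegel (2025); see also Mao et al. (2024). It is optimal up to logarithms; cf. Maiorov & Meir (2000). In these results the hidden layer depends on the target.

For fixed hidden layers, the closest work we know concerns $L^2$. Petrushev (1998) obtained the rate $N^{-s/n}$ with prescribed parameters. X. Liu et al. (2025) obtained it for $s\le s_*$ with quasi-uniform parameters, and with random parameters up to a logarithm. Y. Liu et al. (2026) prove $L^2$ lower bounds from the almost orthogonality of separated units, a phenomenon that also enters our proof of Theorem 3.2. Hsu et al. (2021) determine the $L^2$ width of random ReLU networks up to constant factors in the exponent. For smooth activations, see Fu & Wang (2026) and Li et al. (2026).

In the uniform norm, the earlier bounds we know for random ReLU layers are of Monte Carlo type, such as the rate $N^{-1/2}$ for sufficiently smooth targets in Gonon (2023). At $s=s_*$, Theorem 3.1 is faster than $N^{-1/2}$ in every dimension, and it holds for all targets at once. Theorem 3.2 shows that the $L^2$ rate does not carry over when $n>2k+1$.

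## 5 A Dual Approach for Proving UAP

The geometry behind Theorems 3.1 and 3.2 is contained in an elementary fact about hyperplanes.

**Lemma 5.1.** *Let $H=\{\ell_{z'}=0\}$ be a hyperplane, let $z=(w,b)$, and let $w_H$ be the component of $w$ parallel to $H$. For all $x\in H\cap B_2$,*
$$\operatorname{dist}(z,\mathbb Rz')\le3|w_H|+|\ell_z(x)|.$$
*Consequently, $\{x\in H\cap B_2:|\ell_z(x)|\le\delta\}$ has area $\lesssim\delta/\operatorname{dist}(z,\mathbb Rz')$.*

*Proof.* Subtract a multiple of $z'$ from $z$ to obtain a vector $(w_H,b_H)$. This does not change $\ell_z$ on $H$, so $|b_H|\le2|w_H|+|\ell_z(x)|$. For the area bound, we may assume that the set is non-empty and that $\operatorname{dist}(z,\mathbb Rz')\ge2\delta$. Then $|w_H|\ge\operatorname{dist}(z,\mathbb Rz')/6$, and the set lies in a strip of width $2\delta/|w_H|$. ∎

Let $\Theta=\{(w,b):1\le|w|\le2,\ |b|\le2\}$. Functions on $\Theta$ are extended by zero. For bounded Borel $g$ on $\Theta$, put
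$$\mathcal Ig(x)=\int_\Theta g(z)\,\sigma(\ell_z(x))\,dz .$$
Fix a radial $\beta\in C_c^\infty(\{1<|w|<2\})$ with $\int_{\mathbb R}\beta(\zeta/\xi)\,d\xi/|\xi|=1$ for all $\zeta\ne0$. For $u\in C_c^\infty(\mathbb R^n)$, let $\widehat u(\zeta)=\int u(x)e^{-i\zeta\cdot x}dx$, and define
$$Tu(w,b)=\frac{\beta(w)}{k!\,(2\pi)^n}\int_{\mathbb R}\widehat u(\xi w)\,|\xi|^{n-1}(i\xi)^{k+1}e^{-i\xi b}\,d\xi .$$
The next lemma is a form of the Radon representation of networks; cf. Ongie et al. (2020) and Mao et al. (2024).

**Lemma 5.2.** *For $u\in C_c^\infty(\mathbb R^n)$, we have $u\equiv\mathcal I(Tu)$ on $X$.*

**Definition 5.3.** Let $1\le K\le N^{1/n}$. Below, $\Sigma$ ranges over the lines and hyperplanes through the origin of $\mathbb R^{n+1}$. For $r>0$, put $\Sigma_r=\{z\in\Theta:\operatorname{dist}(z,\Sigma)\le r\}$ and
$$\Phi(\Sigma,r)=\begin{cases}K^{-1}+r,&\Sigma\text{ a line};\\ K^{-1}+Kr,&\Sigma\text{ a hyperplane}.\end{cases}$$
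Define
$$\|g\|_*^2=\max\Big\{\frac KN\sup_\Theta g^2,\ \sup_{\Sigma,r}\frac1{\Phi(\Sigma,r)}\int_{\Sigma_r}g^2\Big\},\qquad \|F\|^*=\sup_{\|g\|_*\le1}\int_\Theta|gF| .$$
A kernel $\kappa$ on $\Theta\times\Theta$ has *size $E$* if, for all $z,z',\Sigma,r$,
$$|\kappa(z,z')|\lesssim E,\qquad\int_\Theta\kappa(y,z')^2dy\lesssim E,\qquad\int_{\Sigma_r}\kappa(z,y)^2dy\lesssim E\min\Big\{1,\frac r{\operatorname{dist}(z,\Sigma)}\Big\}. \tag{3}$$

Note that $\Sigma_3=\Theta$. Up to a constant factor, the supremum over $(\Sigma,r)$ can be restricted to $N^{\mathcal O(1)}$ pairs with $K^{-2}\le r\le3$.

**Lemma 5.4.** *The functions $u_M$ in (1) satisfy $\|Tu_M\|_*\lesssim M^{s_*}$.*

Next, we split $\sigma$ into scales. Fix $\varphi\in C_c^\infty(-\frac12,\frac12)$ with integral $1$ and vanishing moments of orders $1,\dots,n+k$. Put $\psi_0=\sigma-\sigma*\varphi$ and $\psi(t)=2^k\psi_0(t/2)-\psi_0(t)$. Both functions are supported in $[-1,1]$, and $\psi$ is smooth. Since $(i\xi)^{k+1}\widehat{\psi_0}=k!(1-\widehat\varphi)$, we have $\widehat\psi(\xi)=\mathcal O(|\xi|^n)$ near $0$. For dyadic $\delta_0\le\frac12$, telescoping over dyadic $\delta$ gives
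$$\sigma(t)=\sigma*\varphi(t)+\sum_{\delta_0\le\delta\le1/2}\delta^k\psi(t/\delta)+\delta_0^k\psi_0(t/\delta_0). \tag{4}$$
Fix $\chi_0\in C_c^\infty(B_2)$ equal to $1$ on $X$.

**Lemma 5.5.** *Let $0<\delta\le1$, and let $\chi\in C_c^\infty(B_2)$ satisfy $|\partial^\alpha\chi|\le C_\alpha\delta^{-|\alpha|}$. Suppose that the support of $\chi$ meets every hyperplane in area $\lesssim\lambda$. Then the kernel*
$$\kappa(z,\cdot)=T\big(\delta^k\psi(\ell_z/\delta)\chi\big)$$
*has size $\lambda\delta^{-n}$. The kernel $T\big((\sigma*\varphi)(\ell_z)\chi_0\big)$ has size $1$.*

Our last lemma provides uniformity over targets. Let $\mathcal K$ be a set of bounded Borel functions on $\mathbb R^{n+1}$ that is compact in the uniform norm. With independent uniform signs $\epsilon_j$ and independent $z_j\sim\nu$, define
$$\mathcal R(g)=\mathbb E\sup_{F\in\mathcal K}\Big|\frac1N\sum_{j=1}^N\epsilon_jg(z_j)F(z_j)\Big| .$$

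**Lemma 5.6.** *Fix $t>0$. With probability at least $1-N^{-3}$, the following holds. Whenever $F\in\mathcal K$ vanishes at $z_1,\dots,z_N$ and $F\ge t$ on a Borel set $S$, we have $t\,\nu(S)\le CL^2\,\mathcal R(\mathbf 1_S)$. Here $C$ is absolute.*

Lemmas 5.2, 5.4 and 5.5 are proved in Appendix A, and Lemma 5.6 in Appendix B.

**Outline of strategy for proving Theorem 3.1.** If $\mu$ annihilates $V_N$, then $F_\mu(z)=\int\sigma\circ\ell_z\,d\mu$ vanishes at every sampled unit. We want to conclude that $\|F_\mu\|^*$ is small. As in the small-ball method of Mendelson (2015), we reduce this to bounding a sum of units with random signs.

The smooth part of such a sum can be rewritten as $\mathcal IG$ with $\|G\|_*$ small, and then absorbed. The kinks remain, and they accumulate at points where many hyperplanes meet. The key observation is that these points occupy a small portion of *every* hyperplane. (The computation resembles the $L^2$ argument of Córdoba (1977) for the Kakeya maximal function.) By Lemma 5.5, we can therefore absorb much finer scales at exactly those points.

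**Proposition 5.7.** *Let $K=N^{1/(n+\gamma)}$ and $\|g\|_*\le1$. There are a kernel $\kappa$ of size $NL^{-14}$ and functions $v_z\in\mathcal C(X)$ such that*
$$\sigma\circ\ell_z\equiv\mathcal I\big(\kappa(z,\cdot)\big)+v_z\qquad(z\in\Theta), \tag{5}$$
*and, for all $x\in X$,*
$$\frac1N\int_\Theta g(z)^2v_z(x)^2dz+\frac1{N^2}\sup_zg(z)^2v_z(x)^2\le L^CK^{-2s_*}. \tag{6}$$
*The functions $\kappa(z,\cdot)$ and $v_z$ are $N^{\mathcal O(1)}$-Lipschitz.*

*Proof.* Define $h$ by $h^n=L^{16}/N$, and let $\delta_0$ be the smallest dyadic number with $(\delta_0/h)^n\ge1/K$. For dyadic $\delta\ge h$, put $\chi_\delta=\chi_0$. For dyadic $\delta\in[\delta_0,h)$, put $\lambda=(\delta/h)^n$ and
$$e(x,\delta)=\int_{\{z\in\Theta:\,|\ell_z(x)|\le\delta\}}g^2,\qquad A_\delta=\Big\{x\in X:e(x,\delta)>\frac2K+\frac{L\delta}\lambda\Big\}.$$
Choose $\chi_\delta$ with values in $[0,1]$, equal to $1$ on $A_\delta$, supported in the open $\delta$-neighborhood of $A_\delta$, and satisfying $|\partial^\alpha\chi_\delta|\le C_\alpha\delta^{-|\alpha|}$. On its support, $e(x,3\delta)>2/K+L\delta/\lambda$.

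Consider any hyperplane $H=\{\ell_{z'}=0\}$, and let $\Sigma=\mathbb Rz'$. The set $\Sigma_{1/K}$ contributes at most $2/K$ to $e(x,3\delta)$. By Lemma 5.1, the integral over $H\cap B_2$ of the remaining contribution is
$$\lesssim\delta\int_{\Theta\setminus\Sigma_{1/K}}\frac{g(z)^2}{\operatorname{dist}(z,\Sigma)}\,dz\lesssim L\delta,$$
since each dyadic range of distances contributes $\mathcal O(1)$ to the last integral. By Markov's inequality, $H\cap\operatorname{supp}\chi_\delta$ has area $\lesssim\lambda$.

Now define
$$u_z=(\sigma*\varphi)(\ell_z)\chi_0+\sum_{\delta_0\le\delta\le1/2}\delta^k\psi(\ell_z/\delta)\chi_\delta,\qquad\kappa(z,\cdot)=Tu_z,\qquad v_z=\sigma\circ\ell_z-u_z .$$
Lemma 5.2 gives (5). By Lemma 5.5, $\kappa$ is a sum of $\mathcal O(L)$ kernels of size $h^{-n}$, so it has size $L^2h^{-n}=NL^{-14}$. The Lipschitz bounds hold because $\delta_0\ge1/N$.

By (4), on $X$ we have
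$$v_z=\sum_{\delta_0\le\delta<h}\delta^k\psi(\ell_z/\delta)(1-\chi_\delta)+\delta_0^k\psi_0(\ell_z/\delta_0).$$
In particular $|v_z|\lesssim h^k$. Fix $x\in X$, put $\theta=\max(1-q/n,0)$, and integrate the square of each term against $g^2$.

The term at scale $\delta$ vanishes if $x\in A_\delta$. Otherwise, as $1/K\le\lambda\le1$, it gives
$$\lesssim\delta^{2k}\Big(\frac1K+\frac{L\delta}\lambda\Big)\le\frac{h^{2k}}K+Lh^q\lambda^{q/n-1}\le\frac{h^{2k}}K+Lh^qK^\theta .$$
The last term vanishes unless $z\in\Sigma_{\delta_0}$, where $\Sigma$ is the hyperplane $(x,1)^\perp$. So it gives $\lesssim\delta_0^{2k}(K^{-1}+K\delta_0)\lesssim h^{2k}/K+h^qK^\theta$.

Since $g^2\le N/K$, the left side of (6) is therefore at most
$$L^C\big(N^{-(n+2k)/n}K^{-1}+N^{-(n+q)/n}K^\theta\big).$$
The first term in parentheses is at most $K^{-n-q}$, because $N\ge K^n$. The second equals $K^{-n-q}$, because $\gamma(n+q)/n=\theta$. ∎

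**Proof of Theorem 3.1.** Let $K=N^{1/(n+\gamma)}$ and $\tau=L^{C_0}K^{-s_*}$, where $C_0$ is a large constant. Regard $F_\mu$ as a function on $\Theta$, and let
$$\mathcal K=\{F_\mu:\ \|\mu\|\le1,\ \mu\text{ annihilates }\mathcal P_{\le k},\ \|F_\mu\|^*\le\tau\}.$$
This set is symmetric. It is also compact, by weak-$*$ compactness and the equicontinuity of the $F_\mu$ on $\Theta$. Note that the density of $\nu$ is bounded above and below on $\Theta$. We first claim that
$$\mathcal R(g)\lesssim\tau L^{-5}\qquad\text{whenever }\|g\|_*\le1. \tag{7}$$

Take $\kappa$ and $v_z$ from Proposition 5.7, and put $G=\frac1N\sum_j\epsilon_jg(z_j)\kappa(z_j,\cdot)$. Integrating (5) against $\mu$ gives $F_\mu(z)=\int v_z\,d\mu+\int_\Theta\kappa(z,y)F_\mu(y)\,dy$. Hence
$$\mathcal R(g)\le\mathbb E\Big\|\frac1N\sum_j\epsilon_jg(z_j)v_{z_j}\Big\|_{\infty,X}+\tau\,\mathbb E\|G\|_* .$$
By (6) and Theorem 2.1, the first term is at most $L^CK^{-s_*}$, with $C$ independent of $C_0$. We choose $C_0=C+5$.

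For the second term, write $E=NL^{-14}$ and use (3). At a fixed point of $\Theta$, the summands of $G$ satisfy Theorem 2.1 with $v^2\lesssim EN/K$ and $B\lesssim E\sqrt{N/K}$. In $L^2(\Sigma_r)$ with $K^{-2}\le r\le3$, they satisfy it with
$$B^2\lesssim\frac{EN}K\le EN\,\Phi(\Sigma,r),\qquad v^2\lesssim E\sum_{0\le i\le CL}2^{-i}\Phi(\Sigma,2^ir)\lesssim EL\,\Phi(\Sigma,r).$$
It follows that $\mathbb E\|G\|_*\lesssim L^{3/2}\sqrt{E/N}\le L^{-5}$, which proves (7).

Fix a constant $C_1$ with $N^{1-C_1}\le\tau$. With probability at least $1-N^{-2}$, both of the following hold:

- the conclusion of Lemma 5.6, for all dyadic $t\in[N^{-C_1}/2,\,4^k]$;
- the inclusion $\mathcal P_{\le k}\subseteq V_N$.

The second event has probability at least $1-e^{-cN}$. Indeed, each unit has $b_j>|w_j|$ with positive probability, and the $k$-th powers of $\binom{n+k}k$ generic affine functions span $\mathcal P_{\le k}$. Assume from now on that both events occur.

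Let $F\in\mathcal K$ vanish at all the $z_j$, and let $\|g\|_*\le1$. We have $|F|\le4^k$ and $|g|\le\sqrt N$. So the region where $|g|$ or $|F|$ is below $N^{-C_1}$ contributes $o(\tau)$ to $\int|gF|$. The rest of $\Theta$ is covered by $\mathcal O(L^2)$ sets
$$S=\{a\le|g|<2a,\ t\le\pm F<2t\},$$
with $a$ and $t$ dyadic. Since $\|a\mathbf 1_S\|_*\le1$, Lemma 5.6 and (7) give
$$\int_S|gF|\lesssim at\,\nu(S)\lesssim L^2\,\mathcal R(a\mathbf 1_S)\lesssim\tau L^{-3}.$$
Summing, we get $\|F\|^*\le\tau/2$.

Now let $\mu$ annihilate $V_N$, with $\|\mu\|\le1$. If $\|F_\mu\|^*>\tau$, then $F=\tau F_\mu/\|F_\mu\|^*$ lies in $\mathcal K$, vanishes at all the $z_j$, and has $\|F\|^*=\tau$. This is impossible, so $\|F_\mu\|^*\le\tau$. By Lemmas 5.2 and 5.4,
$$\Big|\int u_M\,d\mu\Big|=\Big|\int_\Theta Tu_M\cdot F_\mu\Big|\lesssim\tau M^{s_*}.$$
Thus by duality and (1), every $f\in\mathcal H^s$ satisfies
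$$\operatorname{dist}(f,V_N)\lesssim K^{-s}+\tau\sum_{M\le K}M^{s_*-s}\le L^CK^{-s}.$$
Applying this to each coordinate function completes the proof. ∎

**Proof of Theorem 3.2.** We choose a target that forces large coefficients on the hyperplanes passing near a subspace of codimension $2$. We then show that these units cannot cancel near that subspace.

Put $\Lambda=N^{\eta/(3s)}$, $K=\lceil\Lambda^2N^{1/(n+\gamma)}\rceil$ and $r=\Lambda/K$. Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$ and $x'=\varrho(\cos\vartheta,\sin\vartheta)$. Fix a non-zero smooth function $\zeta(\varrho,x'')$ with compact support in $\{\varrho>\frac14,\ |x|<\frac12\}$, and let
$$f(x)=\zeta(\varrho,x'')\cos K\vartheta .$$
Then $f_N:=cK^{-s}f$ lies in $\mathcal H^s$. It suffices to show that $\operatorname{dist}(f,V_N)\gtrsim1$ with probability tending to $1$.

By homogeneity, assume $|z_j|=1$. Write $z_j=(w_j',v_j)$, where $v_j=(w_j'',b_j)\in\mathbb R^{n-1}$. Suppose $\rho=c_0+\sum_jc_j\sigma\circ\ell_{z_j}$ is within a sufficiently small constant of $f$. Then
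$$\|\rho\|_{\infty,X}\lesssim1,\qquad\int\rho f\gtrsim1 .$$
Below, $a$ is a large fixed integer. Error terms of the form $N^{\mathcal O(1)}\Lambda^{-a}$ have an exponent $\mathcal O(1)$ that does not depend on $a$. We choose $a$ so that they are all at most $N^{-3}$, and call them *negligible*.

*Step 1: a crude bound on the coefficients.* Since $n\ge4$, with probability tending to $1$ we have $\operatorname{dist}(z_i,\mathbb Rz_j)\ge1/N$ for all $i\ne j$. Call $j$ *active* if $H_j=\{\ell_{z_j}=0\}$ meets $B_{1/2}$. Inactive units are polynomials of degree at most $k$ on $B_{1/2}$.

Let $j$ be active. For each $i\neq j$, Lemma 5.1 shows that $|\ell_{z_i}|\le N^{-3}$ only on an area $\mathcal O(N^{-2})$ of $H_j\cap B_2$. So some ball of radius $N^{-3}$ centered on $H_j\cap B_{3/4}$ meets no other $H_i$. Taking a $(k+1)$-th difference of $\rho$ across $H_j$ inside this ball gives $|c_j|\lesssim N^{3k}$.

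*Step 2: large coefficients are forced.* For a unit vector $z=(w',v)$, we claim that
$$\Big|\int f\cdot\sigma\circ\ell_z\Big|\lesssim\min\{K^{-k-1},(K|v|)^{-a}\}. \tag{8}$$
For fixed $(\varrho,x'')$, the function $\vartheta\mapsto\sigma(\ell_z(x))$ is $C^{k-1}$ and piecewise smooth, with at most two break points. Its $k$-th derivative therefore has uniformly bounded variation, which gives the first bound.

For the second bound, substitute $y=(x'',1)/\varrho$. The integral becomes
$$\int_0^{2\pi}\Psi\big(w'\cdot(\cos\vartheta,\sin\vartheta)\big)\cos K\vartheta\,d\vartheta,\qquad\Psi(t)=\int\sigma(t+v\cdot y)\,\widetilde\zeta(y)\,dy,$$
for a fixed $\widetilde\zeta\in C_c^\infty(\mathbb R^{n-1})$. Moving derivatives onto $\widetilde\zeta$ shows that $|\Psi^{(i)}|\lesssim|v|^{-i}$ on $[-1,1]$. Then $a$ integrations by parts in $\vartheta$ give (8).

Let $J=\{j:|v_j|\le r/4\}$. Since $K>k$, the function $f$ is orthogonal to $\mathcal P_{\le k}$, and hence to every inactive unit. By Step 1 and (8), the active units outside $J$ contribute negligibly to $\int\rho f$. Therefore
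$$\sum_{j\in J}|c_j|\gtrsim K^{k+1}. \tag{9}$$

*Step 3: rescaling.* Let $A=\operatorname{diag}(r,r,1,\dots,1)$, $\tilde z_j=Az_j/|Az_j|$ and $\tilde c_j=|Az_j|^kc_j$. Write $\tilde\ell_j$, $\tilde w_j$, $\tilde H_j$ for the affine function, non-bias weights and hyperplane of $\tilde z_j$. Then
$$\tilde\rho(x):=\rho(rx',x'')=c_0+\sum_j\tilde c_j\,\sigma(\tilde\ell_j(x))$$
is $\mathcal O(1)$ on $B_{1/2}$. For $j\in J$, we have $|\tilde c_j|\gtrsim r^k|c_j|$ and $|\tilde w_j'|\ge0.9$, and $\tilde H_j$ meets $B_{0.3}$.

Let $d_j=\min_{i\ne j}\operatorname{dist}(\tilde z_i,\mathbb R\tilde z_j)$. By Step 1, $d_j\ge r/N$. The density of $\tilde z_i$ at a point $\tilde z$ of the sphere is $\lesssim|\det A|^{-1}|A^{-1}\tilde z|^{-n-1}$, which is $\lesssim r^{n-1}$ wherever $|\tilde w'|\ge\frac12$. Put $M=\max\{1,Nr^{n-1}\}$. Conditionally on $z_j$ with $j\in J$, we get $\mathbb P(d_j\le t)\lesssim Mt^n$.

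Since $q<n$, the conditional expectation of $d_j^{-q}$ is $\lesssim M^{q/n}$. Also $\mathbb P(j\in J)\lesssim r^{n-1}$. By Markov's inequality, with probability tending to $1$,
$$\sum_{j\in J}d_j^{-q}\le\Lambda M^{1+q/n}. \tag{10}$$

*Step 4: cancellation is limited.* Fix a non-negative $\chi\in C_c^\infty(B_{1/2})$ equal to $1$ on $B_{0.4}$. Let $\psi_1$ be the $a$-th derivative of a function in $C_c^\infty(-1,1)$, chosen so that $\psi_1(0)=1$. For $j\in J$, put $\delta_j=d_j/\Lambda$, $e_j=\tilde w_j/|\tilde w_j|^2$ and
$$\mu_j=\partial_{e_j}^{k+1}\big[\psi_1(\tilde\ell_j/\delta_j)\chi\big].$$
Each $\mu_j$ is orthogonal to $\mathcal P_{\le k}$, and $\|\mu_j\|_2^2\lesssim\delta_j^{-q}$. Integration by parts gives
$$\int\mu_j\,\sigma(\tilde\ell_i)=\pm\frac{k!\,(e_j\cdot\tilde w_i)^{k+1}}{|\tilde w_i|}\int_{\tilde H_i}\psi_1(\tilde\ell_j/\delta_j)\,\chi .$$
For $i=j$, this has absolute value $\gtrsim1$.

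Suppose $i\ne j$ and the last integrand is not identically zero. By Lemma 5.1, the component of $\tilde w_j$ parallel to $\tilde H_i$ has length $\gtrsim d_j$. Integrating by parts $a$ times in this direction bounds the integral by $\mathcal O(\Lambda^{-a})$. Together with Step 1, this gives
$$|\tilde c_j|\lesssim\Big|\int\mu_j\tilde\rho\Big|+N^{-3}\qquad(j\in J).$$

For distinct $i,j\in J$, the integral $\int\mu_i\mu_j$ is negligible too. Indeed, $\mu_i\mu_j$ is a combination, with coefficients $N^{\mathcal O(1)}$, of terms
$$\psi_1^{(l)}(\tilde\ell_i/\delta_i)\,\psi_1^{(l')}(\tilde\ell_j/\delta_j)\,\widetilde\chi,$$
where $\widetilde\chi\in C_c^\infty(B_{1/2})$ has bounded derivatives. If such a term is non-zero, then $|\tilde\ell_j|\lesssim\delta_i+\delta_j$ at some point of $\tilde H_i\cap B_2$. Both $\delta_i$ and $\delta_j$ are at most $\operatorname{dist}(\tilde z_j,\mathbb R\tilde z_i)/\Lambda$. So Lemma 5.1 applies as before, and we integrate by parts on each hyperplane parallel to $\tilde H_i$.

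Choosing signs suitably and using Cauchy–Schwarz, we obtain from (9) and (10) that
$$\Lambda^kK=r^kK^{k+1}\lesssim\sum_{j\in J}|\tilde c_j|\lesssim1+\Big\|\sum_{j\in J}\pm\mu_j\Big\|_2\lesssim\Lambda^{k+1}M^{(n+q)/(2n)}.$$
Hence $M\gtrsim r^{-2n/(n+q)}$. As $r\to0$, this means that
$$N\gtrsim r^{-(n-1)-2n/(n+q)}=r^{-(n+\gamma)}\ge\Lambda^{n+\gamma}N,$$
which is false for large $N$. The two random events we used do not depend on $\rho$, so the theorem follows. ∎

**Proof of Theorem 3.3.** We use $\mathcal O(L)$ independent batches of $N$ units each. This affects only the power of the logarithm. Put $K=N^{1/n}$ and
$$\|g\|_\circ=\max\big\{\|g\|_{L^2(\Theta)},\ \sqrt{K/N}\,\sup_\Theta|g|\big\}\lesssim\|g\|_* .$$
Let $h^n=L^{16}/N$, and let $\delta_0$ be the smallest dyadic number with $\delta_0\ge h$. Multiply all but the last term of (4) by $\chi_0$. Lemmas 5.2 and 5.5 then give (5), with $v_z=\delta_0^k\psi_0(\ell_z/\delta_0)$ and a kernel $\kappa$ of size $E=NL^{-14}$.

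Let $g$ be continuous on $\Theta$ with $\|g\|_\circ\le1$, and put $a(w)=\int_{-2}^2g(w,b)^2db$. Given $w_j$, draw $b_j\in[-2,2]$ with density
$$\frac18+\frac{g(w_j,b)^2}{2a(w_j)},$$
or uniformly if $a(w_j)=0$. Let $y$ be $g$ divided by the joint density of $z_j=(w_j,b_j)$. Then $|y|\lesssim\sqrt{N/K}$, and for every bounded Borel $Q$,
$$\mathbb E[y(z_j)Q(z_j)]=\int_\Theta gQ,\qquad\mathbb E[y(z_j)^2Q(z_j)^2]\lesssim\int_\Theta a(w)\,Q(z)^2dz. \tag{11}$$
The point of this choice is that the weight $a(w)$ does not depend on $b$. It satisfies $\int a\le1$ and $a\le4N/K$.

Let $\rho=\frac1N\sum_jy(z_j)\,\sigma\circ\ell_{z_j}$. By (5), we have $\mathcal Ig-\rho\equiv\mathcal IG+e$, where
$$G=\int_\Theta g(z)\kappa(z,\cdot)\,dz-\frac1N\sum_jy(z_j)\kappa(z_j,\cdot),\qquad e=\int_\Theta g(z)v_z\,dz-\frac1N\sum_jy(z_j)v_{z_j}.$$
By (3) and (11), Theorem 2.1 applies with the following parameters, up to constants.

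| Quantity | $v^2$ | $B$ |
|---|---|---|
| $e$ at a point | $h^q$ | $h^k\sqrt{N/K}$ |
| $G$ at a point | $EN/K$ | $E\sqrt{N/K}$ |
| $G$ in $L^2(\Theta)$ | $E$ | $\sqrt{EN/K}$ |

So with probability at least $1-N^{-3}$, we have $\|e\|_{\infty,X}\le L^CK^{-s_*}$ and $\|G\|_\circ\le CL\sqrt{E/N}\le\frac12$.

Now repeat the construction for $2G$ with a fresh batch, and continue in this way. The errors sum geometrically, and after $\mathcal O(L)$ rounds the remaining integral is uniformly smaller than $K^{-s_*}$. One more batch, with large generic biases, spans $\mathcal P_{\le k}$. Thus $\mathcal Ig$ is approximated within $L^CK^{-s_*}$, except with probability $\mathcal O(LN^{-3})$. In particular, suitable biases exist outside a set of non-bias weights having at most this probability.

Finally, apply this to a multiple of $g=\sum_{M\le K}M^{-s}Tu_M$. By Lemma 5.4, $\|g\|_\circ\lesssim LK^{s_*-s}$. By (1) and Lemma 5.2, $f$ is therefore approximated within $L^CK^{-s}$. ∎

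## 6 Conclusion and Further Remarks

For ReLU and its powers, Chong's question about the biases has a quantitative answer. Freezing the non-bias weights at random costs at most logarithmic factors. Freezing the biases as well costs a power of the accuracy precisely when $n>2k+1$, and Theorems 3.1 and 3.2 identify that power. We have not optimized the logarithms, and we make no claim about the size of the output weights or about general continuous activations.

Our lower bound uses the independence of the units. When $n>2k+1$, the best width exponent of a *designed* hidden layer that serves all Lipschitz targets lies between $n$ and $n+\gamma$, by (2) and Theorem 3.1. What is its value?

## A The operator $T$ and the proofs of Lemmas 5.2, 5.4 and 5.5

We first record three estimates for $u\in C_c^\infty(B_2)$. Here $Tu$ is viewed as a function on all of $\mathbb R^{n+1}$, and $H^t$ denotes the $L^2$-Sobolev space.

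*An $L^2$ estimate.* Plancherel's theorem in $b$, followed by the substitution $\zeta=\xi w$, gives $\|Tu\|_2^2=C\int|\widehat u(\zeta)|^2|\zeta|^{n+q}d\zeta$. Apart from the factor $\beta$, the value $Tu(z')$ depends on $z'$ only through $\int u(x)e^{-i\xi\ell_{z'}(x)}dx$. Differentiating this in a direction $z$ replaces $u$ by $-i\xi\ell_zu$. So for $|z|\le3$, the same computation gives
$$\|Tu\|_2\lesssim\|u\|_{H^{s_*}},\qquad\|\partial_zTu\|_2\lesssim\|u\|_{H^{s_*}}+\|\ell_zu\|_{H^{s_*+1}}. \tag{12}$$

*A trace estimate.* For $G\in H^1(\mathbb R^{n+1})$ and $z\notin\Sigma$,
$$\int_{\Sigma_r}G^2\le\frac{2r}{\operatorname{dist}(z,\Sigma)}\,\|G\|_2\,\|\partial_zG\|_2 . \tag{13}$$
Indeed, a line $t\mapsto z'+tz$ lies in $\Sigma_r$ for a set of $t$ of length at most $2r/\operatorname{dist}(z,\Sigma)$. On almost every such line, $\sup G^2\le\int|G\,\partial_zG|\,dt$.

*A pointwise estimate.* Let $u^w(t)=|w|^{-1}\int_{\{w\cdot x=t\}}u$. Its Fourier transform is $\widehat u(\xi w)$, and its derivative is $(\partial_eu)^w$, where $e=w/|w|^2$. Put $p=n+k$. Then $Tu(w,b)$ is a constant multiple of $\beta(w)(\mathcal Du^w)(-b)$, where $\mathcal D$ is the $p$-th derivative, composed with the Hilbert transform if $n$ is even. For every $\delta>0$, and every smooth compactly supported $U$ with values in a Hilbert space,
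$$\|\mathcal DU(t)\|\lesssim\delta^{-p}\sup\|U\|+\sup_{|y-t|\le\delta}\big(\|U^{(p)}(y)\|+\delta\|U^{(p+1)}(y)\|\big). \tag{14}$$
This is trivial for odd $n$. For even $n$, split the kernel $1/y$ using a smooth even cutoff supported in $[-\delta,\delta]$. Use the mean value theorem on the near part, and integrate by parts $p$ times on the far part.

### A.1 Proof of Lemma 5.2

Let $U_w(t)=(2\pi)^{-n}\int\widehat u(\xi w)|\xi|^{n-1}e^{i\xi t}d\xi$. The substitution $\zeta=\xi w$ and the normalization of $\beta$ give $u(x)=\int\beta(w)U_w(w\cdot x)\,dw$. By Taylor's formula at $-2$, the function
$$U_w(t)-\frac1{k!}\int_{-2}^2U_w^{(k+1)}(-b)\,\sigma(t+b)\,db$$
is a polynomial of degree at most $k$ on $[-2,2]$. Set $t=w\cdot x$ and integrate against $\beta$. ∎

### A.2 Proof of Lemma 5.4

Write $u=u_M$. By (14) with $\delta=1/M$, we have $|Tu|\lesssim M^p$. Since $K/N\le K^{1-n}\le M^{1-n}$ and $2p+1-n=2s_*$, this gives $\frac KN\sup(Tu)^2\lesssim M^{2s_*}$.

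If $\Sigma$ is a hyperplane, apply (12) and (13) with $z$ a unit normal to $\Sigma$. This gives $\int_{\Sigma_r}(Tu)^2\lesssim rM^{2s_*+1}\le KrM^{2s_*}$.

Now let $\Sigma$ be a line, so that $\Sigma_r$ has volume $\lesssim r^n$. If $r\le1/M$, then $\int_{\Sigma_r}(Tu)^2\lesssim r^nM^{2p}\le rM^{2s_*}$.

Suppose instead that $r>1/M$, and fix $z\in\Sigma_r$. For every $z'=(w',b')\in\Sigma_r$, the vector $z$ is within $\mathcal O(r)$ of a bounded multiple of $z'$. So on $B_2$, the inequality $|\ell_{z'}|\le2r$ implies $|\ell_z|\le Cr$. Let $u'$ be $u$ times a smooth cutoff in $\ell_z/r$ that equals $1$ for $|\ell_z|\le Cr$ and $0$ for $|\ell_z|\ge2Cr$.

The support of $u'$ has volume $\lesssim r$, and $|\partial^\alpha u'|\lesssim M^{|\alpha|}$. Hence $\|Tu'\|_2^2\lesssim rM^{2s_*}$, by (12) and interpolation between Sobolev norms of integer order. On the other hand, $(u-u')^{w'}$ vanishes within distance $2r$ of $-b'$. So (14) gives $|T(u-u')|\lesssim r^{-p}$ on $\Sigma_r$, which contributes $\lesssim r^{n-2p}\le rM^{2s_*}$. ∎

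### A.3 Proof of Lemma 5.5

Let $u_z=\delta^k\psi(\ell_z/\delta)\chi$, and fix $z'=(w',b')\in\Theta$. The $j$-th derivative of $u_z^{w'}$ at any point is a combination, with coefficients $\mathcal O(\delta^{k-j})$, of integrals
$$Q(z)=\int_H\psi^{(l)}(\ell_z/\delta)\,\widetilde\chi .$$
Here $H$ is a hyperplane, $\widetilde\chi$ is bounded and supported in $\operatorname{supp}\chi$, and neither depends on $z$. Clearly $|Q|\lesssim\lambda$. So (14) gives $|\kappa|\lesssim\lambda\delta^{k-p}=\lambda\delta^{-n}$, the first bound in (3).

Next, apply Plancherel's theorem in $b$, and then in the component of $w$ parallel to $H$:
$$\begin{aligned}\int_\Theta Q^2&\lesssim\int_{\mathbb R}\delta^2\big|\widehat{\psi^{(l)}}(\delta\xi)\big|^2\int_{|w|\le2}\Big|\int_He^{i\xi w\cdot x}\,\widetilde\chi\Big|^2dw\,d\xi\\&\lesssim\lambda\int_{\mathbb R}\delta^2\big|\widehat{\psi^{(l)}}(\delta\xi)\big|^2|\xi|^{1-n}d\xi\lesssim\lambda\delta^n .\end{aligned}$$
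The last integral converges because $\widehat\psi(\xi)=\mathcal O(|\xi|^n)$ near $0$. Applying (14) in the Hilbert space $L^2(\Theta,dz)$ gives $\int_\Theta\kappa(z,z')^2dz\lesssim\delta^{-2n}\lambda\delta^n$, the second bound.

Finally, the support of $u_z$ has volume $\lesssim\lambda\delta$. We also have $|\partial^\alpha u_z|\lesssim\delta^{k-|\alpha|}$ and $|\partial^\alpha(\ell_zu_z)|\lesssim\delta^{k+1-|\alpha|}$. Hence
$$\|u_z\|_{H^{s_*}}^2+\|\ell_zu_z\|_{H^{s_*+1}}^2\lesssim\lambda\delta^{1+2k-2s_*}=\lambda\delta^{-n}.$$
The third bound now follows from (12) and (13), with $z$ itself as the direction of differentiation.

For $(\sigma*\varphi)(\ell_z)\chi_0$, the first and third bounds follow in the same way with $\delta=\lambda=1$, and the second follows from the first. ∎

## B Double sampling and the proof of Lemma 5.6

We combine Theorem 2.2 with the double sampling argument of Vapnik and Chervonenkis. The compactness of $\mathcal K$ ensures that the events below are measurable.

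Draw an independent second sample $z_1',\dots,z_N'$. For a subset $P$ of the pool of $2N$ points, let
$$R(P)=\mathbb E_\epsilon\sup_{F\in\mathcal K}\Big|\sum_{z\in P}\epsilon_zF(z)\Big| .$$
By Jensen's inequality, $R$ is monotone under inclusion.

For $1\le D\le N$, consider the partial labellings $(P,Z)$ of the pool such that $R(P)\le tD/2$, and some $F\in\mathcal K$ satisfies $F\ge t$ on $P$ and $F=0$ on $Z$. Suppose this family shatters $I$. Then $I$ lies in some such $P$, so $R(I)\le tD/2$. On the other hand, for every choice of signs on $I$, some $F$ is at least $t$ at the plus signs and zero at the minus signs. So $R(I)\ge t|I|/2$, and hence $|I|\le D$.

Theorem 2.2 now gives, for each $D$, a collection of at most $\exp(CDL^2)$ subsets that depends only on the pool. Condition on the unordered pairs $\{z_j,z_j'\}$. A given subset with $M$ elements lies entirely in the second sample with probability at most $2^{-M}$. So with probability at least $1-N^{-4}$, for every $D$, each member of the $D$-th collection that avoids the first sample has at most $C'DL^2$ elements.

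On this event, let $P$ be any non-empty subset of the second sample on which some $F\in\mathcal K$ vanishing on the first sample is at least $t$. Then
$$t|P|\le3C'L^2R(P). \tag{15}$$
To see this, note that $R(P)\ge t$ and take $D=\lceil2R(P)/t\rceil$. The case $D>N$ is trivial.

By Markov's inequality, outside a set of first samples of probability $10N^{-4}$, statement (15) holds for all such $P$ with conditional probability at least $0.9$. Fix such a first sample, and fix $F$ and $S$ as in the lemma. Let $P$ be the set of points of the second sample that fall in $S$. Then $\mathbb E\,R(P)=N\mathcal R(\mathbf 1_S)$.

Suppose $N\nu(S)\ge8$. By Chebyshev's inequality, $|P|\ge N\nu(S)/2$ with probability at least $\frac12$. By Markov's inequality, $R(P)\le4N\mathcal R(\mathbf 1_S)$ with probability at least $\frac34$. So some second sample satisfies both inequalities as well as (15), which gives $t\,\nu(S)\lesssim L^2\mathcal R(\mathbf 1_S)$.

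If instead $N\nu(S)<8$, then directly
$$N\mathcal R(\mathbf 1_S)\ge t\,\mathbb P(P\ne\emptyset)\ge t\big(1-e^{-N\nu(S)}\big)\gtrsim tN\nu(S).\qquad∎$$
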